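# Breakdown Reliability without a Drift: Dependent, Nonclassical and Multivariate Measurement Error

Claude

*Autonomous unpublished manuscript*

**Abstract.** Halkiewicz (2026) shows that the fixed-effect $t$-statistic is asymptotically $N(\eta,1)$ when one regressor carries classical error of variance $c^2/n$, and derives the breakdown reliability $\lambda^\dagger=|t|/(|t|+\eta^\dagger)$. We approximate the law of the $t$ and Wald statistics, with a finite-sample error bound, for any fixed-effect design, several mismeasured regressors and any nondifferential error. The law contains a random shift that the drift suppresses. Under classical error this shift is exactly offset, so the non-central normal law holds with no drift at all. We then find the exact worst-case limiting size under a reliability bound. With several regressors, the sharp threshold replaces $|t|$ by $(|t|+\sqrt W)/2$, where $W$ is the joint Wald statistic. With dependent noise, the original threshold fails once $|t|$ is comparable to the effective rank of the noise. With nonclassical error, including misclassification, the sharp threshold is $1-(1-\lambda^\dagger)^2$. Each case has a valid certificate.

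## 1. Introduction

A diagnostic in the tradition of Staiger and Stock (1997) and Stock and Yogo (2005) has two parts. One approximates the law of a conventional test in the presence of bias. The other takes a worst case over what the analyst does not know. Halkiewicz (2026) builds such a diagnostic for measurement error in saturated fixed-effect regressions. Its foundation, Theorem 2 there, is
$$T\Rightarrow N(\eta,1),\qquad \eta=-\frac{\beta_0c^2\sqrt{1-\rho}}{\sigma\sqrt{\tau^2+c^2}}.\tag{1}$$
The regressor is scalar and satisfies a balance condition. Its errors are independent and classical, with common variance $c^2/n$. The within signal has a limit $\tau^2\in(0,\infty)$, and the fixed effects use a fraction $\rho<1$ of the sample.

We ask what replaces (1) when these restrictions are dropped. For one regressor the answer is
$$T\approx\eta+L+\omega Z .$$
Here $L$ is a centered function of the true and measured regressors, $\omega\le1$, and $Z$ is an independent standard normal. The drift forces $L\to0$ and $\omega\to1$. Away from it, the variance added by $L$ cancels the variance removed by $\omega$ if the error is classical. For other errors it need not.

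> **What changes in practice.** Suppose a coefficient has $|t|=2$ and the joint Wald statistic of the mismeasured regressors is $100$. For a 5% test with a five-point tolerance, the scalar rule asks for reliability $0.754$. At these population values, that reliability permits a true size of about 50%. The sharp requirement is $0.902$.

### 1.1 Scope and relation to prior work

**Questions left open.** Halkiewicz (2026) excludes the boundaries $\tau^2\in\{0,\infty\}$ and $\rho\to1$. That paper leaves the sharp multivariate threshold and binary misclassification to future work. It also asks whether noise whose variance depends on the true regressor acts only through a weighted trace. We address all four points.

**What is retained.** The measurement error must be nondifferential: the outcome error has mean zero given both the true and the measured regressors. Outside Section 3.4 the outcome error is also independent and homoskedastic, as in (1).

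The results are the following.

1. A finite-sample law for the $t$ and Wald statistics (Theorem 1). It contains (1) and extends it to every scale of signal, noise and saturation (Corollary 2).
2. Non-centrality formulas for heteroskedastic or dependent noise, misclassification and clustered inference (Corollaries 1 and 3, Proposition 1).
3. The exact worst-case size under a reliability bound, for every sequence of fixed-effect designs (Theorem 2, Proposition 2).
4. Certificates whose allowance for sampling error does not grow with the number of regressors (Proposition 3).

### 1.2 Related literature

The bias formulas we use are old. Griliches and Hausman (1986) treat panels, Aigner (1973) misclassification, Bound et al. (1994) nonclassical error, and Gleser (1992) the reliability matrix. Klepper and Leamer (1984) and Bekker, Kapteyn and Wansbeek (1984) bound the coefficients given bounds on the error. The ball in Theorem 2 is the latter paper's ellipsoid in standardized coordinates. Brunner and Austin (2009) document the over-rejection caused by a mismeasured control. Rosenberg (2026) gives reliability-based coefficient bounds for one regressor in a panel.

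Separating outcome noise from a misspecification score follows Abadie, Imbens and Zheng (2014) and Buja et al. (2019). Maximizing non-coverage over a random bias with bounded moments follows Armstrong, Kolesár and Plagborg-Møller (2022). Breakdown reliability, its certified form and projection compatibility are due to Halkiewicz (2026).

Section 2 fixes notation, Section 3 gives the law and Section 4 the thresholds. Section 5 concludes. Complete proofs are in the Supplement.

## 2. Setup

The model is
$$Y=X\beta_0+D\vartheta+u,\qquad X^*=X+\nu ,$$
where $X$ and $X^*$ are $n\times p$. The nonrandom matrix $D$ holds the fixed effects and any correctly measured controls. Let $M$ be its annihilator, $m=\operatorname{rank}M-p\ge1$, and $H=X^{*\prime}MX^*$.

**Assumption 1 (Regularity).**

(i) Given $\mathcal F=\sigma(X,X^*)$, the $u_i$ are independent with mean zero, variance $\sigma^2>0$ and fourth moment at most $K\sigma^4$, where $K\ge3$.

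(ii) The entries of $X$ and $X^*$ have finite fourth moments, and $\bar H=\mathbb EH$ is nonsingular.

Regressing $Y$ on $(X^*,D)$ gives the slope $\hat\beta$, the residual $\hat u$ and $\hat\sigma^2=\|\hat u\|^2/m$. For a $q\times p$ matrix $A$ of rank $q$, put
$$J=(AH^{-1}A')^{-1/2},\qquad T=JA(\hat\beta-\beta_0)/\hat\sigma .$$
The *size* is $\mathbb P(\|T\|^2>\chi^2_{q,1-\alpha})$, the probability that the conventional confidence set misses $A\beta_0$. The reported Wald statistics for $A\beta=0$ and $\beta=0$ are $W_A$ and $W=\|t\|^2$, where $t=H^{1/2}\hat\beta/\hat\sigma$. Undefined statistics are set to zero.

Wald statistics are unchanged by linear reparametrization. We therefore normalize $\bar H=I_p$ and $AA'=I_q$, except where $\bar H$ is displayed. Define
$$\Lambda=\bar H^{-1}\mathbb E[X^{*\prime}MX],\qquad\theta=\Lambda\beta_0,\qquad f=M(X\beta_0-X^*\theta),\qquad F^2=\mathbb E\|f\|^2,$$
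so that $\mathbb E[X^{*\prime}f]=0$. With $s^2=\sigma^2+F^2/m$, set
$$\mu=\theta/s,\qquad\eta=A(\theta-\beta_0)/s,\qquad L=X^{*\prime}f/s,\qquad\omega=\sigma/s .$$
Thus $\Lambda$ is the within reliability, written $\lambda$ when $p=1$, and $\mu$ is the population counterpart of $t$.

Two quantities govern the approximation error. The first is the set of leverages $h_i$, the diagonal entries of the projector onto the columns of $MX^*$. For the second, let $V=[MX^*,f/F]$, omitting the last column if $F=0$. Then $\mathbb EV'V=I$, and we put $\varepsilon^2=\mathbb E\|V'V-I\|_{\rm Fr}^2$. The definitions give
$$\mathbb E\|L\|^2\le\varepsilon^2F^2/s^2,\qquad1-\omega^2=F^2/(ms^2).\tag{2}$$

A sequence of models is *regular* if $m\to\infty$, $\varepsilon\to0$ and $\max_ih_i\to_p0$. Only $p$, $K$ and the normalized $A$ are held fixed. Constants $C$ depend only on $(p,K)$.

The next condition is one way to control $\varepsilon$. Write $x=MX$, $e=M(X^*-\mathbb EX^*)$, $H_X=x'x$ and $H_\nu=\mathbb Ee'e$.

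**Assumption 2 (Effective rank $r$).** $X$ is nonrandom, and for all $y\in\mathbb R^n$ and $b\in\mathbb R^p$,
$$\mathbb E(y'eb)^2\le\|y\|^2\,b'H_\nu b/r,\qquad\operatorname{Var}\|eb\|^2\le K(b'H_\nu b)^2/r .$$

Random $X$ is handled by conditioning. The condition survives a decrease in $r$, so we always take $r\le m$.

**Lemma 1 (Concentration).** Assumption 2 implies $\varepsilon^2\le C/r$. For $p=1$ and nonrandom $X$, it holds in these cases.

(a) The $\nu_i$ are independent, with variances $v_i$ and fourth central moments at most $\bar vv_i$, and $r\le\sum_iM_{ii}v_i/\bar v$.

(b) The vector $\nu$ is Gaussian with covariance $\Sigma$, and $r\le\operatorname{tr}(M\Sigma)/\|M\Sigma M\|$.

## 3. The non-centrality theorem

### 3.1 The general law

**Theorem 1 (Non-centrality under nondifferential error).** Let Assumption 1 hold.

(a) Let $Z\sim N(0,I_q)$ be independent of $L$. For every convex set $\mathcal C\subset\mathbb R^q$,
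$$\big|\mathbb P(T\in\mathcal C)-\mathbb P(\eta+AL+\omega Z\in\mathcal C)\big|\le C\,\mathbb E\sum_ih_i^{3/2}+C\,\frac{1+\|\eta\|+(\mathbb E\|L\|^2)^{1/2}}{\omega}\Big(\varepsilon+\frac1{\sqrt m}\Big).$$

(b) Let $S=H^{-1/2}X^{*\prime}Mu/\sigma$. Along a regular sequence, the law of $S$ given $\mathcal F$ converges in probability to $N(0,I_p)$, and
$$T=\eta+A(L+\omega S)+o_p(1)(1+\|\eta\|+\|L\|),$$
$$t=\mu+L+\omega S+o_p(1)(1+\|\mu\|+\|L\|),\qquad\sqrt{W_A}=\|At\|+o_p(1)\|t\| .$$

*Proof sketch.* Given both regressors, the measurement error is a fixed omitted variable, and $T$ is nearly normal whatever that variable is. Its conditional mean and variance are functions of $V'V$, which we then expand around $I$. ∎

The theorem places no mean, independence or scale restriction on $\nu$. By (2), along a regular sequence with $\eta$ and $F/s$ bounded, it gives $T-\eta\Rightarrow N(0,I_q)$.

**Remark 1 (The rate).** The order $m^{-1/2}$ cannot be improved. Take $\nu=0$, $X_i=1$, no fixed effects, random signs $u_i$ and even $n$. The bound is $O(n^{-1/2})$, and $T$ has an atom of that order at zero.

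### 3.2 Removing the drift

Let $p=1$, let $X$ be nonrandom, and suppose $\mathbb E\nu=0$. The covariance $\Sigma$ of $\nu$ may depend on $X$. In the original units, $H_\nu=\operatorname{tr}(M\Sigma)$, $\bar H=H_X+H_\nu$, and
$$\lambda=\frac{H_X}{\bar H},\qquad s^2=\sigma^2+\frac{\beta_0^2\lambda H_\nu}{m},\qquad\eta=-\frac{\beta_0H_\nu}{s\sqrt{\bar H}},\qquad\mu=\frac{\beta_0H_X}{s\sqrt{\bar H}}.\tag{3}$$

**Corollary 1 (Heteroskedastic or dependent noise).** In this setting, let Assumptions 1 and 2 hold with $r\to\infty$, $\max_ih_i\to_p0$ and $\eta$ bounded. Then
$$T=\eta-\frac{\beta_0\,x'\nu}{s\sqrt{\bar H}}+\sqrt{1-\frac{|\eta\mu|}m}\;S+o_p(1).$$
The middle term has variance $|\eta\mu|\,x'\Sigma x/(H_XH_\nu)\le|\eta\mu|/r$, with $0/0=0$. In particular, $T-\eta\Rightarrow N(0,1)$ if $|\mu|=o(r)$.

This answers the weighted-trace question. For independent noise with variance function $v(\cdot)$, the non-centrality depends on $v$ only through $\sum_iM_{ii}v(X_i)$. When $|\mu|$ reaches the order of $r$, a second functional, $\sum_ix_i^2v(X_i)$, enters the variance.

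**Corollary 2 (Classical error at every scale).** Let Assumption 1 hold with $p=1$ and nonrandom $X$. Let the $\nu_i$ be independent, with mean zero, common variance $\sigma_\nu^2$ and fourth moment at most $K\sigma_\nu^4$. Along every sequence with $m\to\infty$ and $\max_ih_i\to_p0$, and with $\eta$ as in (3),
$$\mathbb P(T\le z)-\Phi(z-\eta)\to0\qquad\text{for each }z .$$

No balance condition is needed, and $\beta_0$, $\sigma$, $\sigma_\nu$, $H_X$ and $m/n$ may vary freely.

**Remark 2 (Nesting).** Under the hypotheses of (1), Lemmas 2 and 3 of Halkiewicz (2026) give $H_X\to_p(1-\rho)\tau^2$ and vanishing leverage. Also $H_\nu\to(1-\rho)c^2$, so $s\to_p\sigma$. Condition on the design and $X$, and apply Corollary 2 along almost surely convergent subsequences. This yields (1).

### 3.3 Misclassification

**Corollary 3 (Binary treatment).** Let Assumption 1 hold with nonrandom $X\in\{0,1\}^n$ and $M\mathbf 1=0$. Zeros and ones are misreported independently with probabilities $\pi_0$ and $\pi_1$, where $\phi=1-\pi_0-\pi_1>0$. Then
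$$H_\nu=\sum_iM_{ii}\pi_{X_i}(1-\pi_{X_i}),\quad\bar H=\phi^2H_X+H_\nu,\quad\lambda=\frac{\phi H_X}{\bar H},\quad\eta=-\frac{(1-\lambda)\beta_0\sqrt{\bar H}}{s}.$$
Suppose that $H_\nu\to\infty$, $\max_ih_i\to_p0$, $\eta$ is bounded, and
$$\Big(\frac{\beta_0}{\phi\sigma}\Big)^2\Big(\pi_0+\pi_1+\frac{H_\nu}{\bar H}\Big)\to0 .$$
Then $T-\eta\Rightarrow N(0,1)$.

The last condition covers small effects with fixed error rates, and fixed effects with rare errors.

**Remark 3 (Amplification).** Here $\lambda$ can exceed one. Take $2\times2$ blocks, each with its own row and column effects, and treat the diagonal cells. With $\pi_0=\pi_1=0.1$, the formula gives $\lambda=0.8/0.73$. Augustin, Gutknecht and Liu (2025) also note that misclassification can amplify a two-way fixed-effect estimate.

### 3.4 Cluster dependence

Let $q=1$. Let $a^{(g)}$ be the unit vector $a=MX^*H^{-1}A'J$ with the entries outside cluster $g$ set to zero. The cluster-robust statistic, without a small-sample factor, is
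$$T^{CR}=JA(\hat\beta-\beta_0)\Big/\Big\{\sum_g(a^{(g)\prime}\hat u)^2\Big\}^{1/2}.$$

**Proposition 1 (Cluster-robust non-centrality).** Let Assumption 1(ii) hold. Given $\mathcal F$, let the cluster blocks of $u$ be independent with mean zero, and let $\mathbb E[(y'u)^4\mid\mathcal F]\le K\sigma^4\|y\|^4$ for every $y$ supported on one cluster. Suppose that
$$\frac{\operatorname{Var}(a'u\mid\mathcal F)}{\sigma^2}\to_p\psi>0,\qquad\sum_g\|(I-M)a^{(g)}\|^2\to_p0,\qquad\Big(1+\frac F\sigma\Big)\big(\varepsilon+\max_g\|a^{(g)}\|\big)\to_p0 .$$
If $A(\theta-\beta_0)/\sigma\to\eta_0\in\mathbb R$, then $T^{CR}\Rightarrow N(\eta_0/\sqrt\psi,1)$.

The second displayed condition is projection compatibility. The $\sqrt\psi$ rescaling of Halkiewicz (2026) thus extends to nonclassical error and several regressors.

## 4. Critical values

Let $\mathcal P(d)$ be the probability that a non-central $\chi^2_q$ variable with parameter $d^2$ exceeds $\chi^2_{q,1-\alpha}$. This function is smooth, even and strictly increasing on $[0,\infty)$. For a tolerance $\delta\in(0,1-\alpha)$, define $\eta^\dagger>0$, $c_q$ and $\eta^\ddagger$ by
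$$\mathcal P(\eta^\dagger)=\alpha+\delta,\qquad c_q=\sup_{d>0}\frac{\mathcal P(d)-\alpha}{d^2},\qquad\eta^\ddagger=\sqrt{\delta/c_q}.$$
For $q=1$ and $\alpha=\delta=0.05$, numerical evaluation gives $\eta^\dagger\approx0.652$ and $\eta^\ddagger\approx0.641$. Given a reliability bound $\ell\in(0,1)$, write $k=(1-\ell)/\ell$ and $\kappa=\sqrt{1-\ell}$.

### 4.1 Worst-case size

Fix sequences of designs $D$, vectors $\mu$, bounds $\ell$ and ranks $r\to\infty$. Let $\mathcal M$ consist of all model sequences with these values that satisfy Assumptions 1 and 2 and
$$\mathbb E\nu=0,\qquad\Lambda\succeq\ell I,\qquad\max_ih_i\to_p0 .$$
The middle condition says that every linear combination of the regressors has within reliability at least $\ell$.

**Theorem 2 (Exact worst-case size).** Write $\mu=\|\mu\|\bar\mu_n$ with $\|\bar\mu_n\|=1$. Suppose that, for finite $d$ and $w$,
$$\bar\mu_n\to\bar\mu,\qquad k\|\mu\|\to d,\qquad k\|\mu\|^2/r\to w,\qquad k\|\mu\|^2/m\to0 .$$
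Then the supremum over $\mathcal M$ of the upper limit of the size equals
$$\mathcal S=\sup\Big\{\mathbb E\,\mathcal P\big(\big\|d\,Ay+\sqrt{w\,\bar\mu'y}\;\xi\big\|\big):\ \|y\|^2\le\bar\mu'y,\ \ \mathbb E\xi=0,\ \ \mathbb E\xi\xi'\preceq I_q\Big\},$$
where $y\in\mathbb R^p$ is nonrandom and $\xi$ is a random vector in $\mathbb R^q$.

*Proof sketch.* The reliability bound confines the bias to a ball. The same point of that ball bounds the variance of $L$. A rank-one error attains the two bounds together. ∎

**Corollary 4 (Closed forms).** Let $\bar d=\lim k(\|A\mu\|+\|\mu\|)/2$.

(a) If $w=0$, then $\mathcal S=\mathcal P(\bar d)$. This value is attained by i.i.d. Gaussian classical errors.

(b) If $w>0$, then $\mathcal P(\bar d)<\mathcal S\le\alpha+c_q(\bar d^2+qw)$. For $p=1$, also $\mathcal S\ge\mathcal P(\sqrt{d^2+w})$.

### 4.2 Breakdown reliability

By part (a), when $\|\mu\|=o(r)$ the sharp requirement on the smallest eigenvalue of $\Lambda$ is
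$$\lambda^\dagger=\frac{\|A\mu\|+\|\mu\|}{\|A\mu\|+\|\mu\|+2\eta^\dagger}.\tag{4}$$
Its descriptive sample version uses $\sqrt{W_A}+\sqrt W$, and for $p=1$ it is the rule of Halkiewicz (2026). For $p>1$ it is positive even when the tested coefficient has a zero $t$-statistic.

**Remark 4 (Where the scalar rule stops).** Let $p=1$ and $|\mu|=o(m)$, and put $\ell$ at the threshold (4). Then $d=\eta^\dagger$ and $w=\eta^\dagger\lim|\mu|/r$. The threshold therefore controls size over $\mathcal M$ *if and only if* $|\mu|/r\to0$. (An infinite limit is covered because $\mathcal M$ shrinks as $r$ grows.)

At $|\mu|/r\to1$ and $\alpha=\delta=0.05$, the worst-case size exceeds 17%, against a target of 10%. Part (b) gives the repair. The condition
$$|\mu|\sqrt{k(k+1/r)}\le\eta^\ddagger$$
is sufficient in the limit, and the same condition with $\eta^\dagger$ is necessary. At $\alpha=\delta=0.05$ the two constants differ by less than 2%.

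Often the analyst knows how large the error is but cannot defend $\mathbb E[\nu\mid X]=0$. A sharp threshold still exists.

**Proposition 2 (A bound on the noise share alone).** Fix sequences $D$, $\mu$ and $\ell$ with $m\to\infty$ and
$$(\kappa^2\|A\mu\|+\kappa\|\mu\|)/\ell\to d<\infty .$$
Among regular sequences satisfying Assumption 1 and $\mathbb E[\nu'M\nu]\preceq(1-\ell)\bar H$, the largest upper limit of the size is $\mathcal P(d)$.

For $p=1$ the requirement is $\kappa|\mu|/(1-\kappa)\le\eta^\dagger$, which rearranges to
$$\ell\ge1-(1-\lambda^\dagger)^2 .$$
Giving up the classical model squares the tolerable noise share. The bound covers mean-reverting, systematic and misclassification errors.

### 4.3 Certification

Each of the three thresholds has the form $\mathcal B(\|A\mu\|,\|\mu\|)\le\eta^*$.

| Case | Maintained model | $\mathcal B(t_1,t_2)$ | $\eta^*$ |
|---|---|---|---|
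| I | $\mathcal M$, with $\lVert\mu\rVert=o(r)$ | $k(t_1+t_2)/2$ | $\eta^\dagger$ |
| II | $\mathcal M$, with $r=o(m)$ and any $\mu$ | $\{k^2(t_1+t_2)^2/4+qkt_2^2/r\}^{1/2}$ | $\eta^\ddagger$ |
| III | Regular, Assumption 1, $\mathbb E[\nu'M\nu]\preceq(1-\ell)\bar H$ | $(\kappa^2t_1+\kappa t_2)/\ell$ | $\eta^\dagger$ |

**Proposition 3 (Certificates).** Fix $\gamma\in(0,1/2)$, and certify when
$$\mathcal B\big(\sqrt{W_A},\sqrt W\big)+z_{1-\gamma}\,\mathcal B(1,1)\le\eta^* .$$
Consider any sequence in the maintained model whose size has lower limit above $\alpha+\delta$. Along it, the probability of certification has upper limit at most $\gamma$.

The function $\mathcal B$ decreases in $\ell$. Replacing $\ell$ by a lower confidence bound with error $\gamma_\lambda$ therefore raises the guarantee to at most $\gamma+\gamma_\lambda$. For $p=1$, case I is the certificate of Halkiewicz (2026), now justified without the drift.

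## 5. Discussion

For one regressor with classical error, the non-central normal law needs neither a drift nor a balanced design. The breakdown formula does change in three situations: when other regressors are mismeasured, when the effective rank of the noise is not large relative to $|t|$, and when the error may be correlated with the truth. Section 4 gives the exact worst case for each.

Some limits remain. The dimension $p$ is fixed, and we do not treat differential error or few clusters. The worst-case results concern conventional standard errors. They also allow errors to be correlated across regressors, so further knowledge of that correlation could lower (4).

## References

Abadie, A., Imbens, G. W., Zheng, F. (2014). Inference for misspecified models with fixed regressors. *JASA* 109.

Aigner, D. J. (1973). Regression with a binary independent variable subject to errors of observation. *Journal of Econometrics* 1.

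Armstrong, T. B., Kolesár, M., Plagborg-Møller, M. (2022). Robust empirical Bayes confidence intervals. *Econometrica* 90.

Augustin, C., Gutknecht, D., Liu, C. (2025). Staggered adoption DiD designs with misclassification and anticipation. arXiv:2507.20415.

Bekker, P., Kapteyn, A., Wansbeek, T. (1984). Measurement error and endogeneity in regression: bounds for ML and 2SLS estimates. In *Misspecification Analysis*. Springer.

Bound, J., Brown, C., Duncan, G. J., Rodgers, W. L. (1994). Evidence on the validity of cross-sectional and longitudinal labor market data. *Journal of Labor Economics* 12.

Brunner, J., Austin, P. C. (2009). Inflation of Type I error rate in multiple regression when independent variables are measured with error. *Canadian Journal of Statistics* 37.

Buja, A., et al. (2019). Models as approximations I. *Statistical Science* 34.

Gleser, L. J. (1992). The importance of assessing measurement reliability in multivariate regression. *JASA* 87.

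Griliches, Z., Hausman, J. A. (1986). Errors in variables in panel data. *Journal of Econometrics* 31.

Halkiewicz, S. M. S. (2026). Breakdown reliability for saturated fixed-effect inference. arXiv:2608.06053.

Klepper, S., Leamer, E. E. (1984). Consistent sets of estimates for regressions with errors in all variables. *Econometrica* 52.

Rosenberg, A. S. (2026). Reliable panel regression: a default workflow for slow-moving, mismeasured variables. arXiv:2606.14009.

Shao, Q.-M., Zhang, Z.-S. (2022). Berry–Esseen bounds for multivariate nonlinear statistics with applications to M-estimators and stochastic gradient descent algorithms. *Bernoulli* 28. arXiv:2102.04923.

Staiger, D., Stock, J. H. (1997). Instrumental variables regression with weak instruments. *Econometrica* 65.

Stock, J. H., Yogo, M. (2005). Testing for weak instruments in linear IV regression. In *Identification and Inference for Econometric Models*. Cambridge University Press.

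# Supplement

## A. An auxiliary result

**Lemma A (Shao and Zhang, 2022, Theorem 2.1).** Let $u_1,\dots,u_n$ be independent. Let $U=\sum_iU_i\in\mathbb R^q$, where $U_i$ is a centered function of $u_i$ and $\operatorname{Var}U=I_q$. Let $\tilde U$ be a function of $u$ with $\|\tilde U-U\|\le\Delta$, and let $\Delta_i$ be independent of $u_i$. Then, for every convex $\mathcal C$,
$$|\mathbb P(\tilde U\in\mathcal C)-\mathbb P(Z\in\mathcal C)|\le259\sqrt q\sum_i\mathbb E\|U_i\|^3+2\,\mathbb E[\|U\|\Delta]+2\sum_i\mathbb E[\|U_i\||\Delta-\Delta_i|].$$

## B. Proofs

### Proof of Lemma 1

For a unit vector $c$ we have $Vc=y+eb$, where $y$ and $b$ are nonrandom and $\|y\|^2+b'H_\nu b=1$. Hence
$$\operatorname{Var}\|Vc\|^2\le8\,\mathbb E(y'eb)^2+2\operatorname{Var}\|eb\|^2\le(8+2K)/r .$$
By polarization, every entry of $V'V$ has variance at most $C/r$.

In (a), Jensen's inequality gives $v_i\le\bar v$, so $\mathbb E(y'e)^2\le\bar v\|y\|^2$. Since $\sum_jM_{ij}^2=M_{ii}\le1$,
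$$\operatorname{Var}\|e\|^2\le\bar v\sum_iM_{ii}^2v_i+2\sum_{i\ne j}M_{ij}^2v_iv_j\le3\bar vH_\nu .$$
In (b), $\mathbb E(y'e)^2\le\|M\Sigma M\|\|y\|^2$ and $\operatorname{Var}\|e\|^2=2\operatorname{tr}\{(M\Sigma M)^2\}\le2\|M\Sigma M\|H_\nu$. ∎

### Proof of Theorem 1

Let $\Xi=\|V'V-I\|_{\rm Fr}$. The event $\Xi>1/2$ has probability at most $2\varepsilon$. In Steps 1–3 we condition on $\mathcal F$ and assume $\Xi\le1/2$.

*Step 1 (Decomposition).* Since $\|H-I\|\le\Xi$,
$$\|J-I\|+\|JAH^{-1}-A\|+\|H^{1/2}-I\|+\|H^{-1/2}-I\|\le C\Xi .\tag{5}$$
Let $\Pi=JAH^{-1}X^{*\prime}M$, with columns $\Pi_i$. Its rows are orthonormal and lie in the column space of $MX^*$. Thus $\|\Pi_i\|^2\le h_i$ and $\sum_i\|\Pi_i\|^2=q$.

Put $U_i=\Pi_iu_i/\sigma$ and $U=\sum_iU_i$. From $MY=MX^*\theta+f+Mu$,
$$T=\frac\sigma{\hat\sigma}(U+b),\qquad b=\frac{J\eta+JAH^{-1}L}{\omega}.\tag{6}$$

*Step 2 (Residual scale).* The matrix $R=M-MX^*H^{-1}X^{*\prime}M$ is a projector of rank $m$, and $\hat u=R(u+f)$. So $\hat\sigma^2$ has mean $\bar s^2=\sigma^2+\|Rf\|^2/m$.

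If $F>0$, then $\|Rf\|^2/F^2=\min_c\|V(c',1)'\|^2$, which lies in $[1-\Xi,1+\Xi]$. If $F=0$, then $\bar s=s$. In both cases
$$|\bar s^2/s^2-1|\le\Xi .\tag{7}$$

Let $Q=\hat\sigma^2/\bar s^2$, and let $Q_i$ be its expectation over $u_i$ alone. Then
$$m\bar s^2(Q-Q_i)=R_{ii}(u_i^2-\sigma^2)+2u_i\Big\{\sum_{j\ne i}R_{ij}u_j+(Rf)_i\Big\}.$$
The right side has second moment at most $(2K+8)\sigma^4R_{ii}+8\sigma^2(Rf)_i^2$. Summing and using the Efron–Stein inequality gives
$$\mathbb E(Q-1)^2\le\sum_i\mathbb E(Q-Q_i)^2\le(2K+8)/m.\tag{8}$$

*Step 3 (Conditional normal approximation).* The function $g(v)=\max(v,1/2)^{-1/2}-1$ is $\sqrt2$-Lipschitz, and $g(1)=0$. Set $\tilde U=U+g(Q)(U+b)$. Then $T=(\sigma/\bar s)(b+\tilde U)$ unless $Q<1/2$, which by (8) has probability at most $C/m$.

Apply Lemma A with
$$\Delta=|g(Q)|\,\|U+b\|,\qquad\Delta_i=|g(Q_i)|\,\|U-U_i+b\| .$$
The first term of the bound is at most $C\sum_ih_i^{3/2}$. Since $\mathbb E\|U\|^4\le C$, Hölder's inequality and (8) bound the second by $C(1+\|b\|)/\sqrt m$. For the third, use
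$$|\Delta-\Delta_i|\le|g(Q)|\,\|U_i\|+\sqrt2\,|Q-Q_i|\,\|U-U_i+b\| .$$
The vectors $U_i$ and $U-U_i$ are independent. By Cauchy–Schwarz and (8), the third term is therefore at most
$$\frac C{\sqrt m}\sum_i\|\Pi_i\|^2+C(1+\|b\|)\sum_i\|\Pi_i\|\{\mathbb E(Q-Q_i)^2\}^{1/2}\le\frac{C(1+\|b\|)}{\sqrt m}.$$
So on convex sets, the conditional law of $T$ is within $C\{\sum_ih_i^{3/2}+(1+\|b\|)/\sqrt m\}$ of the law of $(\sigma/\bar s)(b+Z)$.

*Step 4 (Part (a)).* Put $\varrho=s/\bar s$ and $b_0=(\eta+AL)/\omega$. After dividing by $\omega$, it remains to compare $N(\varrho b,\varrho^2I)$ with $N(b_0,I)$. By Pinsker's inequality, (5) and (7), their total variation distance is at most
$$C(\|\varrho b-b_0\|+|\varrho-1|)\le C\,\Xi\,(1+\|\eta\|+\|L\|)/\omega .$$
Also $\|b\|\le C(\|\eta\|+\|L\|)/\omega$. Take expectations, use $\mathbb E[\Xi\|L\|]\le\varepsilon(\mathbb E\|L\|^2)^{1/2}$, and add $2\varepsilon$ for the excluded event.

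*Step 5 (Part (b)).* By Lemma A with $\Delta=\Delta_i=0$, the conditional law of $S$ is within $C\max_ih_i^{1/2}$ of $N(0,I_p)$ on convex sets. By (7) and (8), $\hat\sigma/s\to_p1$. The expansions now follow from (5), (6) and the identities
$$U=JAH^{-1/2}S,\qquad t=\frac s{\hat\sigma}\big(H^{1/2}\mu+H^{-1/2}L+\omega S\big),\qquad\sqrt{W_A}=\|JAH^{-1/2}t\| .\qquad∎$$

### Proofs of Corollaries 1–3

We use the original units. In all three corollaries $MX^*=\phi x+e$, with $\phi=1$ in the first two. Thus $\bar H=\phi^2H_X+H_\nu$, $\lambda=\phi H_X/\bar H$ and $f=\beta_0\{(1-\lambda\phi)x-\lambda e\}$. Expanding gives
$$F^2=\frac{\beta_0^2H_XH_\nu}{\bar H},\qquad L=\frac{\beta_0}{s\sqrt{\bar H}}\big\{(1-2\lambda\phi)x'e-\lambda(\|e\|^2-H_\nu)\big\}.\tag{9}$$

*Corollary 1.* The sequence is regular by Lemma 1. Here $F^2/s^2=|\eta\mu|$, so $\omega^2=1-|\eta\mu|/m$.

Write $1-2\lambda=-1+2(1-\lambda)$ in (9). By Assumption 2, $L$ differs from $-\beta_0x'\nu/(s\sqrt{\bar H})$ by at most $(2+\sqrt K)|\eta|/\sqrt r$ in $L^2$. The variance of that term follows from (3), and its bound from Assumption 2.

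It remains to check that the remainder in Theorem 1(b) is $o_p(1)$. By (5)–(8) and $r\le m$, its $o_p(1)$ factor is $O_p(r^{-1/2})$, which suffices when $L=O_p(1)$. In general, the only term needing attention is $(sH^{-1/2}\bar H^{1/2}/\hat\sigma-1)L$. We have $L=O_p(1+\sqrt{|\eta\mu|/r})$, and we treat this term as follows.

- If $|\eta\mu|/r$ is bounded, it is $o_p(1)$, and the stated expansion holds.
- If $|\eta\mu|/r$ is unbounded, it is $o_p(1)|L|$. In this case the expansion is to be read with its middle term multiplied by $1+o_p(1)$.

Only the first case is used in this paper. It includes $|\mu|=o(r)$, where the middle term vanishes and $\omega\to1$.

*Corollary 2.* Lemma 1(a) applies with $r=(m+1)/K$. Hence (2) gives $\mathbb EL^2\le\varepsilon^2m\le C$, and $|\eta\mu|/r\le K$. We argue along subsequences. If $|\eta|\to\infty$, Theorem 1(b) gives $T/\eta\to_p1$, and the claim follows.

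Otherwise, let $\eta$ converge and let $|\eta\mu|/m\to v\in[0,1]$. The middle term of Corollary 1 has variance $|\eta\mu|/(m+1)\to v$, so it vanishes if $v=0$.

If $v>0$, then $|\mu|\to\infty$ and $H_\nu/H_X=|\eta/\mu|\to0$, so $\|e\|/\|x\|\to_p0$. The inequality $|x_i|\le\sqrt{h_i}\,\|x+e\|+\|e\|$ then gives $\max_i|x_i|/\|x\|\to0$. By Lyapunov's theorem the middle term converges to $N(0,v)$.

That term is $\mathcal F$-measurable, so it is asymptotically independent of $S$. The limit of $T-\eta$ is therefore centered normal with variance $v+(1-v)=1$.

*Corollary 3.* Lemma 1(a) applies with $\bar v=1$ and $r=H_\nu$, so the sequence is regular. Put $\pi=\pi_0+\pi_1$. We have $v_i\le\pi$, $0\le\lambda\phi\le1$ and $H_X/\bar H\le\phi^{-2}$. Then (9) gives
$$\mathbb EL^2\le2\Big(\frac{\beta_0}{\phi\sigma}\Big)^2\Big(\pi+\frac{3H_\nu}{\bar H}\Big),\qquad1-\omega^2\le2\Big(\frac{\beta_0}{\phi\sigma}\Big)^2\pi .$$
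Both tend to zero, and Theorem 1(b) applies. ∎

### Proof of Proposition 1

The numerator of $T^{CR}$ is $JA(\theta-\beta_0)+JAH^{-1}X^{*\prime}f+a'u$. Since $\|X^{*\prime}f\|\le F\Xi$, it equals $\sigma\eta_0+a'u+o_p(\sigma)$ by (5). Moreover,
$$\sum_g\mathbb E[(a^{(g)\prime}u)^4\mid\mathcal F]\le K\sigma^4\max_g\|a^{(g)}\|^2=o_p(\sigma^4).$$
Lyapunov's theorem and Chebyshev's inequality, both applied conditionally, give $a'u/\sigma\Rightarrow N(0,\psi)$ and $\sum_g(a^{(g)\prime}u)^2/\sigma^2\to_p\psi$.

Next write $\hat u-u=-(I-M)u-(M-R)u+Rf$. We have
$$\operatorname{Var}(u\mid\mathcal F)\preceq\sqrt K\sigma^2I,\qquad\sum_ga^{(g)}a^{(g)\prime}\preceq\max_g\|a^{(g)}\|^2I .$$
So the conditional mean of $\sum_g\{a^{(g)\prime}(\hat u-u)\}^2$ is at most
$$3\sqrt K\sigma^2\sum_g\|(I-M)a^{(g)}\|^2+3\big(\sqrt K\sigma^2p+\|f\|^2\big)\max_g\|a^{(g)}\|^2=o_p(\sigma^2).$$
By the triangle inequality the denominator is $\sigma\sqrt\psi+o_p(\sigma)$. ∎

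### Proof of Theorem 2

*Step 1 (Reduction).* Sequences in $\mathcal M$ are regular by Lemma 1, and they have $\Lambda=x'x=I-H_\nu$. Put $G=\Lambda^{-1}-I$, so that $0\preceq H_\nu\preceq G\preceq kI$. Then $\beta_0/s=\mu+G\mu$ and $f/s=xG\mu-e\mu$. Using $\Lambda G=H_\nu$,
$$\eta=-AG\mu,\qquad F^2/s^2=\mu'G\mu,\qquad L=-x'e\mu+e'xG\mu-(e'e-H_\nu)\mu .\tag{10}$$
Hence $\eta$ is bounded and $1-\omega^2\le k\|\mu\|^2/m\to0$.

Assumption 2 gives $\mathbb E\|e'xG\mu\|^2\le pk^2\|\mu\|^2/r$. With polarization it also gives $\mathbb E\|e'e-H_\nu\|_{\rm Fr}^2\le Ck^2/r$. So the last two terms of $L$ are $o_p(1)$. The first term has mean zero and covariance at most $(\mu'G\mu/r)I$, which is bounded. By Theorem 1(b),
$$T=-AG\mu-Ax'e\mu+AS+o_p(1).\tag{11}$$

*Step 2 (Upper bound).* Let $y_n=G\bar\mu_n/k$. Since $G^2\preceq kG$, we have $\|y_n\|^2\le\bar\mu_n'y_n$. Any subsequence has a further subsequence along which $y_n\to y$ and $Ax'e\mu$ converges in law. Along it, $G\mu\to d\,y$ and $\mu'G\mu/r\to w\bar\mu'y$.

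By uniform integrability and Fatou's lemma, the limit of $Ax'e\mu$ has mean zero and covariance at most $w\bar\mu'y\,I$. It can thus be written $\sqrt{w\bar\mu'y}\,\xi$ with $\xi$ admissible. It is independent of the limit of $AS$, because $Ax'e\mu$ is $\mathcal F$-measurable. By (11), the size converges to $\mathbb E\mathcal P(\|d\,Ay+\sqrt{w\bar\mu'y}\,\xi\|)\le\mathcal S$.

*Step 3 (Attainment).* Fix an admissible pair $(y,\xi)$. By continuity we may assume $y\ne0$, so that $\bar\mu'y>0$. We may also assume $\xi$ is bounded, since its conditional expectations on finite partitions are admissible and approximate it. Set
$$G=\frac{k\,yy'}{\bar\mu'y}\preceq kI,\qquad\Lambda=(I+G)^{-1},\qquad I-\Lambda=\frac{G}{1+\|G\|}=\upsilon\upsilon',$$
where $\upsilon$ is a positive multiple of $y$.

Let $O=[O_1,O_2]$ be an orthonormal basis of the range of $M$, with blocks of $p$ and $m$ columns. Let $\epsilon$ be a vector of $m$ independent random signs, independent of $\xi$. For large $n$, define
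$$\zeta=\frac{O_1A'\xi}{\sqrt r}+\Big(1-\frac{\mathbb E\|\xi\|^2}r\Big)^{1/2}\frac{O_2\epsilon}{\sqrt m},\qquad X=O_1\Lambda^{1/2},\qquad\nu=\zeta\upsilon' .$$
Then $\mathbb E\zeta=0$, $\mathbb E\|\zeta\|^2=1$, $\mathbb E\zeta\zeta'\preceq I/r$ and $\operatorname{Var}\|\zeta\|^2=O(r^{-2})$. So $\bar H=I$, the reliability is $\Lambda\succeq\ell I$, and Assumption 2 eventually holds.

Take $\beta_0=\Lambda^{-1}\mu$ and independent Gaussian $u_i$ with $\sigma^2=1-\mu'G\mu/m$, which is eventually positive. Then $s=1$, and the model has the prescribed $\mu$.

We choose $O$ to make leverage vanish. Write $MX^*=OX_0$. The law of $X_0$ does not involve $O$, and $\mathbb E\|X_0\|_{\rm Fr}^4=O(1)$. If $O$ is uniformly distributed over such bases and $c$ is a fixed vector, then
$$\mathbb E\sum_i(Oc)_i^4=\frac{3\|c\|^4\sum_iM_{ii}^2}{(m+p)(m+p+2)}\le\frac{3\|c\|^4}m .$$
Hence some nonrandom $O$ has $\mathbb E\sum_{i,j}(MX^*)_{ij}^4=O(1/m)$. Since $H\to_pI$, this choice gives $\max_ih_i\to_p0$.

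Finally, $G\mu\to d\,y$ and $Ax'e\mu=A\Lambda^{1/2}A'\xi\;\upsilon'\mu/\sqrt r$. If $w=0$, the latter tends to zero. If $w>0$, then $k=(k\|\mu\|)^2/(k\|\mu\|^2)\to0$, so it tends to $\sqrt{w\bar\mu'y}\,\xi$. By (11), the size converges to the value attached to $(y,\xi)$. ∎

### Proof of Corollary 4

The admissible $y$ form the ball with center $\bar\mu/2$ and radius $1/2$. The matrix $A$ maps the unit ball onto the unit ball. So $\|Ay\|$ has maximum $(\|A\bar\mu\|+1)/2$, at some $y^*\ne0$, and $d\|Ay^*\|=\bar d$. This gives the value in (a).

For attainment by classical errors, repeat Step 3 above at $y^*$, now with i.i.d. rows $\nu_i\sim N(0,\upsilon\upsilon'/(m+p))$. Assumption 2 follows from Lemma 1(b), applied to each $\nu b$. The choice of $O$ is made in the same way, and $Ax'e\mu\to_p0$ by Step 1.

In (b), the upper bound follows from $\mathcal P(v)\le\alpha+c_qv^2$ and $\bar\mu'y\le1$. For the lower bounds, put $v=w\bar\mu'y^*>0$. Let $B$ take the two values $\pm\sqrt{\bar d^2+v}$ and have mean $\bar d$, so that its variance is $v$. The choice
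$$\xi=\frac{B-\bar d}{\sqrt v}\,\frac{Ay^*}{\|Ay^*\|}$$
is admissible and gives $\mathcal S\ge\mathcal P(\sqrt{\bar d^2+v})$. For $p=1$ we have $y^*=\bar\mu$, so $\bar d=d$ and $v=w$. ∎

### Proof of Proposition 2

Put $y=(\beta_0-\theta)/s$. We have $M\nu\beta_0=MX^*(\beta_0-\theta)-f$ and $\mathbb E[X^{*\prime}f]=0$. The noise bound therefore gives
$$\|y\|^2+F^2/s^2\le\kappa^2\|\mu+y\|^2 .$$
Completing the square, with $\ell=1-\kappa^2$, shows that this is equivalent to
$$\Big\|y-\frac{\kappa^2\mu}\ell\Big\|^2+\frac{F^2}{\ell s^2}\le\frac{\kappa^2\|\mu\|^2}{\ell^2}.\tag{12}$$
So both $\|\eta\|=\|Ay\|$ and $F/s$ are at most $(\kappa^2\|A\mu\|+\kappa\|\mu\|)/\ell$. The upper bound follows from (2) and Theorem 1(b).

For attainment, let $y$ maximize $\|Ay\|$ subject to (12) with $F=0$. Put $\beta_0=\mu+y$, so that $\|y\|\le\kappa\|\beta_0\|$. Take standard normal $u_i$ and $X^*=O_1$, chosen as above to have vanishing leverage. Set $\nu=O_1y\beta_0'/\|\beta_0\|^2$, or $\nu=0$ if $\beta_0=0$. Then $\nu'M\nu\preceq\kappa^2I$, $\theta=\mu$, $f=0$, $\varepsilon=0$ and $\|\eta\|\to d$. ∎

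### Proof of Proposition 3

Write $\mathcal B[y]=\mathcal B(\|Ay\|,\|y\|)$ and $b_n=\mathcal B(1,1)$. In each case $\mathcal B[\cdot]$ is a norm, and
$$b_n\|y\|/2\le\mathcal B[y]\le b_n\|y\| .$$

First, $\liminf\mathcal B[\mu]>\eta^*$. If not, $\mathcal B[\mu]$ converges along a subsequence to a limit at most $\eta^*$. In cases I and II, a further subsequence meets the hypotheses of Theorem 2, with $w=0$ in case I. Corollary 4, or Proposition 2 in case III, then bounds the limiting size by $\alpha+\delta$. This contradicts the hypothesis.

Certification is impossible when $b_n>\eta^*/z_{1-\gamma}$, so we may assume $b_n$ is bounded. Then (10) or (12) gives $F/s=O(\|\mu\|)$, and (2) gives $L=o_p(1)\|\mu\|$. Passing to subsequences leaves two cases.

If $\|\mu\|\to\infty$, Theorem 1(b) gives $\mathcal B(\sqrt{W_A},\sqrt W)=\mathcal B[\mu](1+o_p(1))$. The probability of certification tends to zero.

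If $\mu$ is bounded, then $\omega\to1$. Let $g$ be a subgradient of $\mathcal B[\cdot]$ at $\mu$, so that $\|g\|\le b_n$. By Theorem 1(b),
$$\mathcal B\big(\sqrt{W_A},\sqrt W\big)=\mathcal B[\mu+S]+o_p(1)\ge\mathcal B[\mu]+g'S+o_p(1).$$
Outside an event of vanishing probability, certification thus implies $g'S<-z_{1-\gamma}\|g\|$. The probability of this event has upper limit at most $\gamma$. ∎
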